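\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\ESD}{ESD}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\M}{\mathbf M}
\newcommand{\Ba}{\mathcal B}
\newcommand{\St}{\mathrm S}
\newcommand{\Res}{\mathrm R}
\newcommand{\e}{\mathrm e}
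\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title[Short proofs for inhomogeneous random graphs]{Short proofs for the limiting spectra of inhomogeneous random graphs with a bounded continuous kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the random graph with independent edges of probability $\varepsilon_Nf(w_i,w_j)$, where $f$ is symmetric, bounded and continuous, the empirical law of the deterministic weights converges, and $N\varepsilon_N\to\lambda\in(0,\infty)$. Avena, Hazra and Malhotra expressed the moments of its limiting spectral measure as sums of homomorphism densities over Special Symmetric partitions, and showed that the dense limit is recovered as $\lambda\to\infty$. We give a short, self-contained proof of this theorem. The contributing partitions are identified, without induction or case analysis, by a first-return identity and an explicit walk on a hypercube. The same calculation covers the dense regime. We also give a short proof of their fixed point description of the resolvent, without their Lipschitz assumption. The fixed point is unique among bounded families that are holomorphic in the spectral parameter. An example shows that unrestricted uniqueness at a fixed spectral parameter is false.
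\end{abstract}
\keywords{inhomogeneous random graph, empirical spectral distribution, Special Symmetric partition, tree walk, resolvent}
\subjclass[2020]{05C80, 60B20, 05A18}
\maketitle
\tableofcontents

\section{\bf Introduction}

The inhomogeneous Erd\H{o}s--R\'enyi graph of \citet{BJR} lets the probability of an edge depend on attributes of its endpoints. In the version studied here, vertex $i\in[N]=\{1,\dots,N\}$ carries a deterministic weight $w_i$, and the edges are independent with probabilities
\begin{equation}\label{eq:p}
p_{ij}=\varepsilon_Nf(w_i,w_j)\wedge1 .
\end{equation}
Throughout, $\varepsilon_N\to0$, the kernel $f$ is symmetric, bounded and continuous, and the empirical law of the weights converges. We call the graph \emph{sparse} if $N\varepsilon_N\to\lambda\in(0,\infty)$ and \emph{dense} if $N\varepsilon_N\to\infty$. The problem is to describe the limiting eigenvalue distribution of the scaled adjacency matrix, and how it changes from one regime to the other.

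For the homogeneous sparse graph, the limiting moments count closed walks on trees \citep{BG,KSV,Zak}. \citet{KSV} also described the limit by an integral equation with a Bessel kernel, and \citet{BL} described it through local weak convergence. As $\lambda\to\infty$ it tends to the semicircle law \citep{JL}. \citet{BSSS} encoded the tree walks by Special Symmetric partitions, and \citet{Per} simplified their definition and generalised the correspondence. The dense inhomogeneous case was treated by \citet{Zhu} and \citet{CHHS}.

\citet{AHM} proved two theorems for the sparse inhomogeneous graph. Their Theorem~2.7 identifies the moments of the limit $\mu_\lambda$ and shows that $\mu_\lambda$ tends to the dense limit $\mu_f$. Their Theorem~2.9 describes a functional of the resolvent by a fixed point equation. A formal saddle point derivation of that equation appears in \citet[Appendix~B]{Evn}. The purpose of this article is to simplify the proofs.

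\medskip
{\bf Brief summary of the results.} Theorem~\ref{thm:moments} is the moment theorem of \citet{AHM}, under the same assumptions. Its main difficulty is to match closed tree walks with Special Symmetric partitions, and to read off the tree from the partition. \citet{AHM} use a chain of parity properties and a case analysis, and \citet[Lemmas~3.1--3.3]{BSSS} use inductions that delete letters from a word. We use two observations instead.
\begin{itemize}
\item A walk on a tree first returns to a vertex along the edge by which it left. This is an identity $\sigma=\gamma\pi$ between the permutations that record repeated vertices and repeated edges, where $\gamma$ is the cyclic shift.
\item Given a Special Symmetric partition, record at each time the parity of the number of elements seen in each block. This walk on a hypercube is the required tree walk.
\end{itemize}
The correspondence itself is due to \citet{BSSS} and \citet{Per}, and the embedding of a tree in a hypercube is classical \citep[see][]{Djo}. Our contribution is this direct proof. The rest is a standard first moment expansion, arranged as in \citet{Male}, and the rank-two concentration argument of \citet{BGu}, which we reprove. No pairs of walks are counted, and the dense limit is obtained along the way.

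Theorem~\ref{thm:resolvent} is the resolvent theorem, with continuity of $f$ in place of the Lipschitz condition. The Bessel identity and the contraction estimate come from \citet{KSV}. The closest argument is that of \citet[Theorem~1.9]{BGM} for i.i.d.\ entries, and the compact space of holomorphic functions is used as in \citet{BL}. The concentration lemma already needed for Theorem~\ref{thm:moments} replaces both the interpolation and the covariance estimates of \citet{AHM}. We take the limit in $N$ before applying the Bessel transform, so no error term passes through the fixed point map, and the Stieltjes transform is obtained without differentiation. The uniqueness assertion has to be made precise: it holds among bounded families that are holomorphic in the spectral parameter (see Remark~\ref{rem:unique}).

\medskip
{\bf Outline.} Section~\ref{sec:setting} gives the model and the statements. Section~\ref{sec:moments} is the whole proof of Theorem~\ref{thm:moments}. Section~\ref{sec:analytic} proves Theorem~\ref{thm:resolvent} and its corollaries. The Appendix contains the example of non-uniqueness and is not used in the proofs.

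\section{\bf Setting and Main results}\label{sec:setting}

\subsection{\bf Model}
Let $\M_N=(a_{ij})$ be the symmetric matrix whose entries $a_{ij}$, $i\ge j$, are independent Bernoulli variables with parameters \eqref{eq:p}. The assumptions are as follows.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} {\bf Kernel:} $f:[0,\infty)^2\to[0,C_f]$ is symmetric and continuous, with $C_f<\infty$.
\item\label{A2} {\bf Sparsity:} $N\varepsilon_N\to\lambda\in(0,\infty)$.
\item\label{A3} {\bf Weights:} $N^{-1}\sum_{i=1}^N\delta_{w_i}$ converges weakly to a probability measure $\mu_w$ on $[0,\infty)$.
\end{enumerate}
In the \emph{dense regime}, \ref{A2} is replaced by $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$, and we write $\lambda=\infty$. We always take $N$ so large that $\varepsilon_N(C_f\vee1)<1$. Set
\[
\bA_N=\frac{\M_N}{\sqrt{\lambda_N}},\qquad
\lambda_N=\begin{cases}\lambda,&\lambda<\infty,\\ N\varepsilon_N(1-\varepsilon_N),&\lambda=\infty.\end{cases}
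\]
In both regimes $\lambda_N\to\lambda$ and $N\varepsilon_N/\lambda_N\to1$.

For a real symmetric $N\times N$ matrix $\bA$, let $\ESD(\bA)$ be the empirical distribution of its eigenvalues. For $z$ in the upper half-plane $\C^+$ we write $\eta=\Im z$ and $\Res_\bA(z)=(\bA-z)^{-1}$. This matrix has norm at most $1/\eta$, and its diagonal entries lie in $\C^+$. The Stieltjes transform of a measure is $\St_\mu(z)=\int(x-z)^{-1}\mu(\dd x)$. That of $\ESD(\bA)$ is $\St_\bA(z)=\tr\Res_\bA(z)$, where $\tr$ is the normalised trace. The homomorphism density of a finite graph $H=(V,E)$ is
\[
t(H,f,\mu_w)=\int\prod_{\{a,b\}\in E}f(y_a,y_b)\prod_{a\in V}\mu_w(\dd y_a).
\]

\subsection{\bf Main Results}
\subsubsection{\bf Moments: the combinatorial approach}
Let $\mathcal P(k)$ be the set of partitions of $[k]$ and $NC_2(k)$ the set of non-crossing pairings. We write $|\pi|$ for the number of blocks of $\pi$.

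\begin{definition}[Special Symmetric partition]\label{def:SS}
A partition of $[k]$ belongs to $SS(k)$ if all its blocks have even size and, between any two successive elements of a block, every other block has an even number of elements.
\end{definition}

This is the formulation of \citet{Per}, with which \citet{AHM} identify their class. The elements counted need not be consecutive integers. For instance, $\{\{1,6\},\{2,5\},\{3,4\}\}\in SS(6)$.

A partition is read as the permutation that sends each element to the next one in its block, in increasing cyclic order. A permutation is read as the partition into its cycles. Let $\gamma(t)=t+1$ modulo $k$, so that $\gamma\pi(t)=\pi(t)+1$.

\begin{definition}[Graph of a partition]
For $\sigma\in\mathcal P(k)$, the vertices of $G_\sigma$ are the blocks of $\sigma$. For each $t\in[k]$, the block of $t$ is joined to the block of $\gamma(t)$. Parallel edges are merged and loops are kept.
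\end{definition}

\begin{theorem}[Moments of the limit]\label{thm:moments}
Assume \ref{A1} and \ref{A3}.

\textup{(a)} Under \ref{A2}, $\ESD(\bA_N)$ converges weakly in probability to a deterministic probability measure $\mu_\lambda$. This measure is determined by its moments, which for $k\ge1$ are
\begin{equation}\label{eq:moments}
m_k(\lambda)=\sum_{\pi\in SS(k)}\lambda^{|\gamma\pi|-1-k/2}\,t(G_{\gamma\pi},f,\mu_w).
\end{equation}
The sum is empty for odd $k$. For even $k$, every term has $2\le|\gamma\pi|\le k/2+1$.

\textup{(b)} In the dense regime, $\ESD(\bA_N)$ converges weakly in probability to the compactly supported measure $\mu_f$ with moments $\sum_{\pi\in NC_2(k)}t(G_{\gamma\pi},f,\mu_w)$. Moreover, $\mu_\lambda\Rightarrow\mu_f$ as $\lambda\to\infty$.
\end{theorem}

\subsubsection{\bf Stieltjes transform: the analytic approach}
Let $\lambda<\infty$. Write $r_{jk}=r_{jk}(z)$ for the entries of $\Res_{\bA_N}(z)$, and put
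\[
G_N(u,z)=\frac1N\sum_{j=1}^N\e^{\ii ur_{jj}},\qquad d_f(x)=\int f(x,y)\,\mu_w(\dd y).
\]
The Bessel function $J_1$ satisfies $|J_1(s)|\le\min(1,s/2)$ for $s\ge0$. It enters through the kernel
\begin{equation}\label{eq:K}
K(u,v)=\sqrt{u/v}\;J_1(2\sqrt{uv})=\sum_{n\ge0}\frac{(-1)^nu^{n+1}v^n}{n!\,(n+1)!},\qquad |K(u,v)|\le\sqrt{u/v}.
\end{equation}
Let $\Ba$ be the space of continuous $\phi:[0,\infty)^2\to\C$ with $\|\phi\|=\sup_{x,u}|\phi(x,u)|/\sqrt{1+u}<\infty$. For $\phi\in\Ba$ define
\begin{align*}
\Phi_z[\phi](y,v)&=\exp\bigl(\ii vz-\lambda d_f(y)+\lambda\phi(y,v/\lambda)\bigr),\\
F_z(\phi)(x,u)&=d_f(x)-\int f(x,y)\int_0^\infty K(u,v)\,\Phi_z[\phi](y,v)\,\dd v\,\mu_w(\dd y).
\end{align*}
An \emph{analytic solution} is a family $(\phi_z)_{z\in\C^+}$, bounded in $\Ba$, such that $\phi_z=F_z(\phi_z)$ for all $z$ and $z\mapsto\phi_z(x,u)$ is holomorphic for all $x,u$.

\begin{theorem}[Fixed point equation for the resolvent]\label{thm:resolvent}
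Assume \ref{A1}--\ref{A3}. There is exactly one analytic solution $(\phi_z^*)$. It satisfies $|\phi^*_z(x,u)|\le d_f(x)$ for $x,u\ge0$, and it extends to an entire function of $u$. For each $z\in\C^+$, uniformly for $u$ in bounded subsets of $[0,\infty)$,
\begin{equation}\label{eq:GN}
\lim_{N\to\infty}\E\,G_N(u,z)=1-\int\!\!\int_0^\infty K(u,v)\,\Phi_z[\phi_z^*](y,v)\,\dd v\,\mu_w(\dd y).
\end{equation}
Moreover, $\Var G_N(u,z)\le8u^2/(N\eta^2)$.
\end{theorem}

\begin{corollary}[The sparse Stieltjes transform]\label{cor:sparse}
Assume \ref{A1}--\ref{A3}. For each $z\in\C^+$, $\St_{\bA_N}(z)$ converges in probability to
\[
\St_{\mu_\lambda}(z)=\ii\int\!\!\int_0^\infty\Phi_z[\phi^*_z](y,v)\,\dd v\,\mu_w(\dd y).
\]
\end{corollary}

\begin{corollary}[The limit $\lambda\to\infty$]\label{cor:dense}
Assume \ref{A1} and \ref{A3}. For each $z\in\C^+$,
\[
\lim_{\lambda\to\infty}\St_{\mu_\lambda}(z)=\St_{\mu_f}(z)=\int\mathcal H(z,x)\,\mu_w(\dd x),
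\]
where $\mathcal H(z,\cdot)$ is bounded, takes values in $\C^+$ and satisfies
\begin{equation}\label{eq:QVE}
\mathcal H(z,x)=-\Bigl(z+\int f(x,y)\,\mathcal H(z,y)\,\mu_w(\dd y)\Bigr)^{-1}.
\end{equation}
\end{corollary}

Equation \eqref{eq:QVE} is equation (2.5) of \citet{AHM} for $-\mathcal H$. The sign is dictated by the convention for $\St_\mu$.

\begin{remark}[The meaning of uniqueness]\label{rem:unique}
\citet{AHM} define $\Ba$ using analytic functions and call $\phi^*$ the unique analytic solution in $\Ba$. Their argument is a contraction in the ball of radius $C_f$ for large $\eta$, followed by continuation in $z$. Lemma~\ref{lem:unique} gives this for every radius. Two stronger readings are false. Analyticity in $x$ cannot be required, because every fixed point has $\phi(x,0)=d_f(x)$, which equals $x\wedge1$ when $f(x,y)=(x\wedge1)(y\wedge1)$ and $\mu_w=\delta_1$. Uniqueness in all of $\Ba$ at each fixed $z$ fails by Proposition~\ref{prop:nonunique}.
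\end{remark}

\section{\bf Method of Moments: Proof of Theorem \ref{thm:moments}}\label{sec:moments}

\subsection{\bf Tree walks and expected moments}
Consider a closed walk $x_1,\dots,x_k,x_{k+1}=x_1$. Times are taken modulo $k$, and step $t$ goes from $x_t$ to $x_{t+1}$. The \emph{vertex partition} $\sigma$ groups the times at which the walk is at the same vertex. The \emph{edge partition} $\pi$ groups the steps that use the same unoriented edge. The graph traced by the walk is a copy of $G_\sigma$, and every $\sigma\in\mathcal P(k)$ arises from a walk on $G_\sigma$. We speak of a \emph{tree walk} when the traced graph is a tree.

\begin{lemma}[Tree walks]\label{lem:tree}\
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every tree walk has $\pi\in SS(k)$, and $\sigma=\gamma\pi$ as permutations.
\item Every $\pi\in SS(k)$ is the edge partition of a tree walk.
\end{enumerate}
Consequently $\pi\mapsto\gamma\pi$ is a bijection from $SS(k)$ onto $\{\sigma\in\mathcal P(k):G_\sigma\text{ is a tree}\}$, and $|\gamma\pi|=|\pi|+1$.
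\end{lemma}

\begin{proof}
(i) Removing the edge of step $t$ separates $x_t$ from $x_{t+1}$. The walk stays on the side of $x_{t+1}$ until it next uses this edge, which it does at step $\pi(t)$. That step therefore starts at $x_{t+1}$ and makes the first return to $x_t$:
\[
x_{\pi(t)}=x_{t+1},\qquad\sigma(t)=\pi(t)+1 .
\]
The second identity is $\sigma=\gamma\pi$. Since each crossing of an edge changes the side, a closed walk on a tree uses every edge an even number of times. Applied to the whole walk, this shows that the blocks of $\pi$ are even. If $s<t$ are successive in a block, then $x_t=x_{s+1}$, so the steps strictly between $s$ and $t$ also form a closed walk. They thus contain an even number of elements of every block.

(ii) For $1\le t\le k+1$, define a vertex $x_t$ of the hypercube $\{0,1\}^\pi$ by
\[
x_t(V)=|V\cap\{1,\dots,t-1\}|\bmod2,\qquad V\in\pi .
\]
Step $t$ flips the coordinate of the block containing $t$. The walk is closed because the blocks are even. If $s<t$ are successive in a block, Definition~\ref{def:SS} gives $x_t=x_{s+1}$, so step $t$ reverses step $s$. Hence the walk uses exactly one edge in each coordinate direction, and its edge partition is $\pi$. A cycle in a hypercube contains two distinct edges in the same direction, so the traced graph is a tree.

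By (ii) and (i), $\pi\mapsto\gamma\pi$ maps $SS(k)$ into the stated set, and it is injective because the permutation $\pi=\gamma^{-1}\sigma$ is recovered from the partition $\sigma$. By (i) it is onto. Finally, the tree has $|\pi|$ edges and $|\gamma\pi|$ vertices.
\end{proof}

\begin{example}
For $\pi=\{\{1,2,5,6\},\{3,4,7,8\}\}$ the walk is $00,10,00,01,00,10,00,01$. Its vertex partition is $\gamma\pi=\{\{1,3,5,7\},\{2,6\},\{4,8\}\}$. On the other hand, $\pi=\{\{1,4\},\{2,5\},\{3,6\}\}$ is not in $SS(6)$, although $G_{\gamma\pi}$ is a single edge. For this reason we expand the trace over $\sigma$, and pass to $\pi$ only at the end.
\end{example}

For $\pi\in SS(k)$ we have $1\le|\pi|\le k/2$, so $2\le|\gamma\pi|\le k/2+1$. The exponents in \eqref{eq:moments} are therefore non-positive, and the formula also defines $m_k(\infty)$, with $\infty^0=1$. We centre the matrix in order to treat both regimes together.

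\begin{lemma}[Expected moments]\label{lem:moments}
Let $\lambda\in(0,\infty]$ and $\bX_N=\bA_N-\E\bA_N$. Then $\E\tr\bX_N^k\to m_k(\lambda)$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Expand
\[
\E\tr\bX_N^k=\frac1{N\lambda_N^{k/2}}\sum_{i_1,\dots,i_k}\E\prod_{t=1}^k\bigl(a_{i_ti_{t+1}}-p_{i_ti_{t+1}}\bigr),\qquad i_{k+1}=i_1,
\]
and group the walks by their vertex partition $\sigma$. The expectation factorises over the edges of $G_\sigma$, whose number we denote by $\ell$. An edge $\{i,j\}$ used $n$ times gives the factor $\E(a_{ij}-p_{ij})^n$. This is $0$ for $n=1$ and $\varepsilon_N(f(w_i,w_j)+O(\varepsilon_N))$ for $2\le n\le k$. So we keep only those $\sigma$ for which every edge is used at least twice. They have $\ell\le k/2$, and they include all $\sigma$ for which $G_\sigma$ is a tree.

The walks with vertex partition $\sigma$ correspond to the injective maps from $\sigma$ to $[N]$. Only $O(N^{|\sigma|-1})$ maps are not injective. By \ref{A1} and \ref{A3}, the average over all maps of the product of the factors $f$ tends to $t(G_\sigma,f,\mu_w)$. Since $N\varepsilon_N/\lambda_N\to1$, the contribution of $\sigma$ is
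\[
\lambda_N^{\ell-k/2}\,N^{|\sigma|-1-\ell}\,\bigl(t(G_\sigma,f,\mu_w)+o(1)\bigr).
\]
The first factor has the finite limit $\lambda^{\ell-k/2}$. As $G_\sigma$ is connected, $|\sigma|-1\le\ell$, with equality exactly for trees. Only trees survive, and Lemma~\ref{lem:tree} turns their sum into \eqref{eq:moments}.
\end{proof}

\subsection{\bf Concentration and uniqueness}
We use three textbook facts. For a complex random variable, $\Var Y$ means $\E|Y-\E Y|^2$.

\begin{fact}\label{fact}\
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Carleman's criterion and the method of moments.)} Suppose that the moments of probability measures $\nu_N$ on $\mathbb R$ converge to finite limits $m_k$, with $m_{2n}\le(Cn)^{2n}$ for all $n\ge1$. Then exactly one probability measure has the moments $m_k$, and $\nu_N$ converges weakly to it.
\item \textup{(Efron--Stein inequality.)} Let $Y$ be a bounded function of $N$ independent random vectors, and let $Y^{(j)}$ be obtained by resampling the $j$th one. Then $\Var Y\le\frac12\sum_j\E|Y-Y^{(j)}|^2$.
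\item \textup{\citep[Theorem~2.4.4]{AGZ}} If $\mu$ is a deterministic probability measure and random probability measures $\nu_N$ satisfy $\St_{\nu_N}(z)\to\St_\mu(z)$ in probability for all $z\in\C^+$, then $\nu_N\to\mu$ weakly in probability.
\end{enumerate}
\end{fact}

\begin{lemma}[Changing one vertex]\label{lem:rank}
Let $h_1,\dots,h_N:\C^+\to\C$ be $L$-Lipschitz, and put $Y(\bA)=N^{-1}\sum_kh_k(\Res_\bA(z)_{kk})$. If two real symmetric matrices $\bA,\bA'$ agree outside row and column $j$, then $|Y(\bA)-Y(\bA')|\le4L/(N\eta)$. Consequently $\Var Y(\bA_N)\le8L^2/(N\eta^2)$.
\end{lemma}

\begin{proof}
The matrix $D=\Res_\bA-\Res_{\bA'}=\Res_\bA(\bA'-\bA)\Res_{\bA'}$ has rank at most $2$ and norm at most $2/\eta$. By the singular value decomposition and Cauchy--Schwarz, $\sum_k|D_{kk}|$ is at most the sum of the singular values, hence at most $4/\eta$. This gives the first claim. For the second, apply Fact~\ref{fact}(ii) to the independent vectors $(a_{jk})_{k\le j}$, $j\in[N]$.
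\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Let $\lambda\in(0,\infty]$. There are at most $(2n)^{2n}$ partitions of $[2n]$, so
\[
m_{2n}(\lambda)\le(2n)^{2n}(1\vee C_f)^n(1\vee\lambda^{-1})^n .
\]
By Lemma~\ref{lem:moments} and Fact~\ref{fact}(i), the numbers $m_k(\lambda)$ are the moments of a unique probability measure $\mu_\lambda$, and $\E\ESD(\bX_N)\Rightarrow\mu_\lambda$. The resolvent identity and Cauchy--Schwarz remove the centring:
\[
|\St_{\bA_N}(z)-\St_{\bX_N}(z)|\le\eta^{-2}\bigl(\tr[(\E\bA_N)^2]\bigr)^{1/2}\le\eta^{-2}C_f\bigl(N\varepsilon_N^2/\lambda_N\bigr)^{1/2}\longrightarrow0 .
\]
Thus $\E\,\St_{\bA_N}(z)\to\St_{\mu_\lambda}(z)$. Lemma~\ref{lem:rank} with $h_k(r)=r$ gives $\Var\St_{\bA_N}(z)\to0$. By Fact~\ref{fact}(iii), $\ESD(\bA_N)\to\mu_\lambda$ weakly in probability. This proves (a), and also the convergence in the dense regime, with $\mu_f=\mu_\infty$.

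At $\lambda=\infty$ only the terms with $|\pi|=k/2$ remain in \eqref{eq:moments}. These are the pairings in $SS(k)$, which by Definition~\ref{def:SS} are exactly the non-crossing ones. In particular $m_{2n}(\infty)\le(4C_f)^n$, so $\mu_f$ has compact support. Finally, $m_k(\lambda)$ is a polynomial in $1/\lambda$ with constant term $m_k(\infty)$. Fact~\ref{fact}(i) therefore gives $\mu_\lambda\Rightarrow\mu_f$.
\end{proof}

\section{\bf Analytic approach: Proof of Theorem \ref{thm:resolvent}}\label{sec:analytic}

\subsection{\bf The resolvent and the fixed point equation}
In this section $\lambda<\infty$. We use the elementary bounds
\begin{equation}\label{eq:exp}
|\e^a-\e^b|\le|a-b|,\qquad|\e^b-1-b|\le|b|^2/2\qquad(\Re a,\Re b\le0),
\end{equation}
and, for $r\in\C^+$ and $u\ge0$, the identities
\begin{equation}\label{eq:bessel}
r=\ii\int_0^\infty\e^{-\ii v/r}\,\dd v,\qquad\e^{\ii ur}=1-\int_0^\infty K(u,v)\,\e^{-\ii v/r}\,\dd v .
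\end{equation}
Both follow from $\int_0^\infty v^n\e^{-\ii v/r}\dd v=n!\,(-\ii r)^{n+1}$. For the second, integrate the series \eqref{eq:K} term by term, which is allowed by absolute convergence.

It is therefore enough to understand $\e^{-\ii v/r_{jj}}$. For fixed $z\in\C^+$ put
\[
g_N(x,u)=\frac1N\sum_{k=1}^Nf(x,w_k)\bigl(\e^{\ii ur_{kk}}-1\bigr),\qquad\psi_N(x,u)=\E\,g_N(x,u).
\]
Both functions are bounded by $2C_f$ and have non-positive real part.

\begin{proposition}[One vertex]\label{prop:vertex}
Fix $z\in\C^+$ and $v>0$. Then $|\e^{-\ii v/r_{jj}}|\le\e^{-\eta v}$ and, uniformly in $j\in[N]$,
\[
\E\,\e^{-\ii v/r_{jj}}=\exp\bigl(\ii vz+\lambda\psi_N(w_j,v/\lambda)\bigr)+o(1).
\]
\end{proposition}

\begin{proof}
Let $\tilde\bA$ be $\bA_N$ with row and column $j$ set to zero. Its resolvent $(\tilde r_{kl})$ is independent of $(a_{jk})_{k\in[N]}$. The Schur complement formula reads
\[
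-\frac1{r_{jj}}=z-\frac{a_{jj}}{\sqrt\lambda}+\frac1\lambda\sum_{k,l\ne j}a_{jk}a_{jl}\tilde r_{kl}.
\]
The quadratic form has non-negative imaginary part, which gives the first claim.

Put $s=\lambda^{-1}\sum_{k=1}^Na_{jk}\tilde r_{kk}$. Since $a_{jk}^2=a_{jk}$, the difference $-1/r_{jj}-z-s$ consists of a bounded multiple of $a_{jj}$ and the terms with $k\ne l$. By Cauchy--Schwarz, $\sum_{k,l}|\tilde r_{kl}|\le N(\sum_{k,l}|\tilde r_{kl}|^2)^{1/2}\le N^{3/2}/\eta$. Hence
\[
\E\,|1/r_{jj}+z+s|\le O(\varepsilon_N)+\frac{C_f^2\varepsilon_N^2N^{3/2}}{\lambda\eta}=O(N^{-1/2}),
\]
and \eqref{eq:exp} gives $\E\,\e^{-\ii v/r_{jj}}=\e^{\ii vz}\,\E\,\e^{\ii vs}+o(1)$.

Let $b_k=p_{jk}(\e^{\ii v\tilde r_{kk}/\lambda}-1)$. Then $b_k=O(1/N)$, $\Re b_k\le0$ and $|1+b_k|\le1$. Using independence, and then \eqref{eq:exp} on one factor at a time, we get
\[
\E\bigl[\e^{\ii vs}\mid\tilde\bA\bigr]=\prod_k(1+b_k)=\exp\Bigl(\sum_kb_k\Bigr)+O(1/N).
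\]
Now $\sum_kb_k$ is $N\varepsilon_N$ times $g_N(w_j,v/\lambda)$ computed from $\tilde\bA$ instead of $\bA_N$. Apply Lemma~\ref{lem:rank} with $L=C_fv/\lambda$. Returning to $\bA_N$ costs $O(1/N)$, and replacing $g_N$ by its mean costs $O(N^{-1/2})$ in $L^1$. Thus $\E|\sum_kb_k-\lambda\psi_N(w_j,v/\lambda)|\to0$ uniformly in $j$, and \eqref{eq:exp} finishes the proof.
\end{proof}

\begin{lemma}[Uniqueness]\label{lem:unique}
For every $M>0$ there is $\eta_0$ such that, for $\Im z>\eta_0$, the map $F_z$ has at most one fixed point of norm at most $M$. Hence there is at most one analytic solution.
\end{lemma}

\begin{proof}
Let $\|\phi\|,\|\phi'\|\le M$. From \eqref{eq:K} and $|\e^a-\e^b|\le|a-b|\,\e^{|a|\vee|b|}$ we obtain
\[
\|F_z(\phi)-F_z(\phi')\|\le\|\phi-\phi'\|\;\lambda C_f\int_0^\infty\sqrt{\frac{1+v/\lambda}{v}}\;\e^{-\eta v+\lambda M\sqrt{1+v/\lambda}}\,\dd v .
\]
The integral tends to $0$ as $\eta\to\infty$ by dominated convergence, which proves the first claim. Two analytic solutions therefore agree for large $\Im z$. By the identity theorem, applied for each $(x,u)$, they agree on $\C^+$.
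\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:resolvent}]
Let $\mathbb H$ be the set of holomorphic functions $r$ on $\C^+$ with $\Im r\ge0$ and $|r(z)|\le1/\Im z$. By Montel's theorem it is a compact metrisable space under locally uniform convergence. Choose $o\in[N]$ uniformly and independently of the graph, and set $(W_N,R_N)=(w_o,r_{oo}(\cdot))$. By \ref{A3} these pairs are tight in $[0,\infty)\times\mathbb H$. So every subsequence has a further subsequence along which they converge in law to some $(W,R)$, where $W$ has law $\mu_w$. We work along it and, by Skorokhod's representation, take the convergence to be almost sure. Define
\begin{equation}\label{eq:phi}
\phi_z(x,u)=\E\bigl[f(x,W)\,\e^{\ii uR(z)}\bigr].
\end{equation}
This function is bounded by $d_f(x)$, continuous in $(x,u)$ and holomorphic in $z$. It is entire in $u$ because $R(z)$ is bounded.

Fix $z$. We have $\psi_N(x,u)=\E[f(x,W_N)(\e^{\ii uR_N(z)}-1)]$. By dominated convergence, $\psi_N(x_N,u)\to\phi_z(x,u)-d_f(x)$ whenever $x_N\to x$. In particular $\psi_N(W_N,u)\to\phi_z(W,u)-d_f(W)$ almost surely. For bounded continuous $h$, multiply the formula of Proposition~\ref{prop:vertex} by $h(w_j)$ and average over $j$. This gives
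\[
\E\bigl[h(W_N)\,\e^{-\ii v/R_N(z)}\bigr]\longrightarrow\int h(y)\,\Phi_z[\phi_z](y,v)\,\mu_w(\dd y)\qquad(v>0).
\]
The left side is bounded by $\|h\|_\infty\e^{-\eta v}$. We may therefore apply \eqref{eq:bessel} with $r=R_N(z)$ and pass to the limit under the integrals:
\begin{align}
\E\bigl[h(W)R(z)\bigr]&=\ii\int h(y)\int_0^\infty\Phi_z[\phi_z](y,v)\,\dd v\,\mu_w(\dd y),\label{eq:lin}\\
\E\bigl[h(W)\,\e^{\ii uR(z)}\bigr]&=\int h(y)\Bigl(1-\int_0^\infty K(u,v)\,\Phi_z[\phi_z](y,v)\,\dd v\Bigr)\mu_w(\dd y).\label{eq:char}
\end{align}

With $h=f(x,\cdot)$, equation \eqref{eq:char} says that $\phi_z=F_z(\phi_z)$. So an analytic solution $\phi^*$ exists. By Lemma~\ref{lem:unique} it is unique, and in particular it does not depend on the subsequence. Since $\E\,G_N(u,z)=\E\,\e^{\ii uR_N(z)}$, the choice $h=1$ now gives \eqref{eq:GN} along the full sequence. The convergence is uniform on bounded sets because $G_N$ is $\eta^{-1}$-Lipschitz in $u$. The variance bound is Lemma~\ref{lem:rank} with $L=u$.
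\end{proof}

\subsection{\bf Deriving the Stieltjes transforms}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
In Section~\ref{sec:moments} we showed that $\St_{\bA_N}(z)\to\St_{\mu_\lambda}(z)$ in probability and in mean. Since $\E\,\St_{\bA_N}(z)=\E R_N(z)$, the formula is \eqref{eq:lin} with $h=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
Theorem~\ref{thm:moments}(b) gives $\St_{\mu_\lambda}(z)\to\St_{\mu_f}(z)$. Fix $z$ and put
\[
H_\lambda(x)=\ii\int_0^\infty\Phi_z[\phi_z^*](x,v)\,\dd v,\qquad\Sigma_\lambda(x)=\int f(x,y)H_\lambda(y)\,\mu_w(\dd y).
\]
Then $|H_\lambda|\le1/\eta$. By \eqref{eq:lin}, $\Sigma_\lambda(x)=\E[f(x,W)R(z)]$, which has non-negative imaginary part. By \eqref{eq:phi} and \eqref{eq:exp},
\[
\bigl|\lambda\phi^*_z(x,v/\lambda)-\lambda d_f(x)-\ii v\Sigma_\lambda(x)\bigr|\le\frac{C_fv^2}{2\lambda\eta^2}.
\]
Exponentiating, using \eqref{eq:exp} again, and integrating against $\ii\e^{\ii vz}\dd v$ gives
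\[
\bigl|H_\lambda(x)+(z+\Sigma_\lambda(x))^{-1}\bigr|\le\frac{C_f}{\lambda\eta^5}.
\]
Along some sequence $\lambda\to\infty$, $H_\lambda$ has a weak limit $H$ in $L^2(\mu_w)$. Then $\Sigma_\lambda(x)\to\Sigma(x):=\int f(x,y)H(y)\mu_w(\dd y)$ for every $x$. Hence $H_\lambda$ converges pointwise and boundedly to $\mathcal H(z,\cdot):=-(z+\Sigma)^{-1}$, which is therefore a version of $H$. This proves \eqref{eq:QVE}, and $\St_{\mu_f}(z)=\lim\int H_\lambda\,\dd\mu_w=\int\mathcal H(z,x)\,\mu_w(\dd x)$.
\end{proof}

\section{\bf Appendix}

The following example serves only to justify Remark~\ref{rem:unique}.

\begin{proposition}[A second fixed point]\label{prop:nonunique}
Let $f\equiv1$ and $\lambda=1$. For some $\eta\ge1$, the map $F_{\ii\eta}$ has a fixed point $\phi\ne\phi^*_{\ii\eta}$ in $\Ba$ that is independent of $x$ and entire in $u$.
\end{proposition}

\begin{proof}
Write $K(u,v)=u\kappa(uv)$, where $\kappa(s)=J_1(2\sqrt s)/\sqrt s$. The function $\kappa$ is continuous on $[0,\infty)$, and $|\kappa(s)|\le\min(1,s^{-1/2})$. Let $q(v)=\e^{-v}$. For integrable $\rho\ge0$ on $(0,\infty)$ define
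\[
T\rho(u)=\int\kappa(uv)\rho(v)\,\dd v,\qquad Q(\rho)=\int\rho\,T\rho,\qquad D(\rho)=\int\Bigl(\rho\log\frac\rho q-\rho+q\Bigr)\frac{\dd v}v .
\]
The integrand of $D$ is non-negative. We obtain the fixed point by minimising $I=Q/2+D$.

Since $J_1$ takes negative values, there is a compact interval $\Delta\subset(0,\infty)$ of positive length with $\kappa(uv)<0$ on $\Delta^2$. For $\rho=q+t\mathbf 1_\Delta$ and large $t$, we have $Q(\rho)\le-ct^2$ with $c>0$, while $D(\rho)=O(t\log t)$. So for some $M$ the infimum of $I$ over $\mathcal C=\{\rho\ge0:\int\rho\le M\}$ is negative.

The infimum is attained. Indeed $|Q|\le M^2$ on $\mathcal C$, so $D$ is bounded along a minimising sequence. The sequence is then uniformly integrable on every $(0,L)$, and a subsequence converges weakly in every $L^1(0,L)$ to some $\rho\in\mathcal C$. By convexity and Fatou's lemma, $D$ is lower semicontinuous for this convergence. In the double integral $Q$, the contribution of $(0,L)^2$ converges. Outside this square, either $u\wedge v\le\delta$, a region of uniformly small mass for small $\delta$, or $|\kappa(uv)|\le(\delta L)^{-1/2}$. Hence $Q$ converges, and $\rho$ is a minimiser.

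Compare $\rho$ with $(1-s)\rho+s\rho'$, use the convexity of $D$, and let $s\downarrow0$. This shows that $\rho$ also minimises $\Lambda(\rho')=\int\rho'\,T\rho+D(\rho')$ over $\rho'\in\mathcal C$. For $\theta\ge0$, the integrand of $\Lambda(\rho')+\theta\int\rho'$ has the unique pointwise minimiser
\[
\rho_\theta(v)=\exp\bigl(-(1+\theta)v-v\,T\rho(v)\bigr).
\]
As $T\rho$ is bounded and tends to $0$ at infinity, $\rho_\theta$ is bounded and decays exponentially. Its mass is continuous in $\theta$ and tends to $0$ as $\theta\to\infty$. Take $\theta=0$ if $\rho_0\in\mathcal C$, and otherwise take $\theta$ with $\int\rho_\theta=M$. In both cases $\Lambda(\rho)+\theta\int\rho\le\Lambda(\rho_\theta)+\theta\int\rho_\theta$, which forces $\rho=\rho_\theta$ almost everywhere.

Set $\eta=1+\theta$ and $\phi(x,u)=1-u\,T\rho(u)=1-\int K(u,v)\rho_\theta(v)\,\dd v$. By \eqref{eq:K} and the bounds on $\rho_\theta$, this function belongs to $\Ba$ and is entire in $u$. Since $\Phi_{\ii\eta}[\phi](y,v)=\rho_\theta(v)$, it is a fixed point of $F_{\ii\eta}$. Finally, $I(\rho)<0$ implies $Q(\rho)<0$, so $T\rho(u)<0$ for some $u>0$. There $\phi(x,u)>1$, whereas $|\phi^*_{\ii\eta}|\le1$.
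\end{proof}

\end{document}
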